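# A Note on Small Coalitions in KNN Data Shapley: A Sharp Threshold at $K\asymp\ln^2N$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Data Shapley value of a $K$-nearest neighbor classifier (KNN-SV) needs a utility for training subsets with fewer than $K$ points, on which the classifier is undefined. Wang and Jia (2023) replaced one convention for these subsets by another and reported slightly better detection of mislabeled data. How much of the valuation can such a convention control?

In this note, we show that the changes a convention can make to the $N$ values form, up to an explicit error, a ball of root-mean-square radius $\sqrt{2K/\pi}/N$. For i.i.d. data this gives a sharp threshold at $K=\frac{\pi}{2}\sigma^2\ln^2N$, where $\sigma^2\le1/4$ measures label noise. Above it, each of the $N!$ rankings of the training points is produced by some convention. Below it, this fails. When labels are flipped with probability $p$, the worst F1-score for detecting them is $\max\{0,\,1-4K/(\pi p\ln^2N)\}+o(1)$. Once $K\gg\ln^2N$, even a convention fixed before the data are collected can dictate the values.

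## 1 Introduction

Data Shapley (Ghorbani and Zou, 2019) scores a training point by its average marginal contribution to subsets of the training set. For KNN classifiers, Jia et al. (2019) showed that the scores can be computed exactly by sorting, and KNN-SV has become a standard baseline. Its definition contains a choice, because a subset with fewer than $K$ points has no $K$ nearest neighbors. Jia et al. count the missing votes as wrong. Wang and Jia (2023) average the votes that are present, and call the result *soft-label KNN-SV*. The two utility functions agree on every subset to which the classifier applies.

Several works point to the importance of such choices. Kwon and Zou (2022) give small subsets more weight, while Yang et al. (2024) discard them from KNN-SV. Tamine et al. (2025) study how rankings depend on the performance metric. The closest work is by Diehl and Wilson (2025). They define the family of utility functions that differ only on small subsets, show experimentally that the choice matters, and give an algorithm that favors a chosen group when each subset size has finitely many options. They exclude KNN-SV from their analysis. To our knowledge, neither the set of attainable valuations nor the subset size at which the ranking becomes arbitrary has been determined.

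In this note, we determine both asymptotically. First, a convention can shift the values by essentially any zero-sum vector that is not too concentrated and has root-mean-square size below $\sqrt{2K/\pi}/N$ (Theorem 2). This holds for every learning algorithm. Second, for KNN the subsets of size at least $K$ together contribute about $\sigma\ln N/N$. Comparing the two gives the threshold (Theorem 4) and the exact limiting worst case for mislabeled data detection (Theorem 5). In particular, $K\ge0.4\ln^2N$ makes the ranking arbitrary for every distribution in our model, whereas $K=o(\ln^2N)$ makes detection consistent under all conventions at once.

Finally, we show that a convention does not have to be tuned to the data. Plain majority voting can take over the valuation at the same order of $K$, and a randomized rule fixed in advance can impose any bounded score on any dataset (Theorem 6).

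## 2 Background of Data Shapley

**The Shapley value.** Let $z_i=(x_i,y_i)$, $i\in\mathcal I=\{1,\dots,N\}$, be training points with labels in $\{1,\dots,C\}$. A utility function $v:2^{\mathcal I}\to\mathbb R$ has Shapley values
$$\phi_i=\frac1N\sum_{S\subseteq\mathcal I\setminus\{i\}}\binom{N-1}{|S|}^{-1}\big[v(S\cup\{i\})-v(S)\big].$$
Changing $v(\emptyset)$ moves all values equally, so we take $v(\emptyset)=0$ unless stated otherwise.

**The KNN utility and its conventions.** Throughout, $2\le K\le N/2$. For $|S|\ge K$, consider the fraction of a validation point's $K$ nearest neighbors in $S$ that carry its label. The utility $v(S)$ is the average of this fraction over the validation set. Distance ties are broken by index.

A *convention* is a function $w$ that assigns a utility $w(S)\in[0,1]$ to each $S$ with $1\le|S|<K$. This corresponds to the small-data ambiguity set of Diehl and Wilson (2025). We write $\phi(w)$ for the resulting values and $\phi^\circ$ for the values under $w\equiv0$. The *shift* of $w$ and the set of attainable shifts are
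$$f(w):=N\big(\phi(w)-\phi^\circ\big),\qquad \mathcal R:=\{f(w): w\text{ is a convention}\}.$$

**The original KNN-SV.** Fix one validation point. Let $r_i$ be the rank of $x_i$ by distance to it, and let $m_i=\max(K,r_i)$. Let $a_i$ indicate that $y_i$ matches its label, and let $a_{(\ell)}$ be this indicator for the point of rank $\ell$. Unrolling the recursion of Jia et al. (2019) gives
$$\phi_i^{\rm orig}=\frac{a_i}{m_i}-\sum_{\ell=m_i+1}^N\frac{a_{(\ell)}}{\ell(\ell-1)},\qquad\text{so}\qquad|\phi^{\rm orig}_i|\le\frac1{m_i}.\tag{1}$$
For a validation set, these values are averaged.

**Notation.** For $u,f\in\mathbb R^N$ we use the normalized quantities $\langle u,f\rangle=\frac1N\sum_iu_if_i$ and $\|u\|_k=(\frac1N\sum_i|u_i|^k)^{1/k}$. The mean of $u$ is $\bar u$, and $u$ is *centered* if $\bar u=0$. We write $u(S)=\sum_{i\in S}u_i$. The set $S_s$ is a uniformly random subset of $\mathcal I$ of size $s$, and $H_k$ is the $k$th harmonic number. Finally,
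$$\rho:=\sqrt{2K/\pi},\qquad\Lambda:=1+\ln K,\qquad L:=\ln N.$$

## 3 What a Convention Can Change

By linearity, the shift does not depend on the utilities of large subsets. All proofs are in Appendix A.

**Lemma 1.** *For every real-valued $w$, the vector $f(w)$ is centered, and every centered $u$ satisfies*
$$\langle u,f(w)\rangle=\sum_{s=1}^{K-1}\frac{N}{s(N-s)}\,\mathbb E\big[w(S_s)\,u(S_s)\big].\tag{2}$$
*In particular, if $w(S)=\beta_{|S|}\,g(S)+c_{|S|}$ for a vector $g$ and numbers $\beta_s,c_s$, then*
$$f(w)=\frac N{N-1}\Big(\sum_{s=1}^{K-1}\beta_s\Big)(g-\bar g).\tag{3}$$

Both published conventions have this linear form with $g=b$, where $b_i$ is the fraction of validation points labeled $y_i$. The original has $\beta_s=1/K$. The soft-label version has $\beta_s=1/s$ and $v(\emptyset)=1/C$. Hence
$$\phi_i^{\rm soft}-\phi_i^{\rm orig}=\frac{H_K-1}{N-1}\,(b_i-\bar b)-\frac1{CN}.$$
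This identity can also be read off from the appendix of Wang and Jia (2023). The two methods differ by one constant per class, and they rank identically when the validation set is balanced. From (1) and (3) we also get, for every dataset,
$$\|N\phi^\circ-N\phi^{\rm orig}\|_\infty\le1,\qquad\|N\phi^\circ\|_1\le2+L.\tag{4}$$

The published conventions thus have shifts of size $O(\ln K)$, along a single direction. General conventions reach $\sqrt K$ in essentially every direction.

**Theorem 2.** *For a centered vector $f$, let $e(f):=K/\sqrt N+5\sqrt{\Lambda(\|f\|_\infty+2\Lambda)}$. Then*
$$\|f\|_2\le\rho-e(f)\quad\Longrightarrow\quad f\in\mathcal R\quad\Longrightarrow\quad\|f\|_2\le\min\{\rho+e(f),\,2\sqrt K\}.$$
*If the first inequality is strict, then $f$ is the shift of a logistic convention $w(S)=1/(1+e^{-u(S)})$ for some $u\in\mathbb R^N$.*

If $K\to\infty$, $K=o(N)$ and $\|f\|_\infty=o(K/\ln K)$, then $e(f)=o(\rho)$. To leading order, the length of such a vector alone decides whether it is attainable.

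The constant $\sqrt{2/\pi}$ has the same origin as in the $2/\pi$ theorem for the degree-one Fourier weight of Boolean functions (O'Donnell, 2014, Chapter 5). Prescribing Shapley values through a weighted sum of the players is the subject of the inverse Shapley value problem (De et al., 2017). Here the target is met exactly, using only subsets of size below $K$.

## 4 A Sharp Threshold for KNN-SV

In this section, the data are random and distances are Euclidean. Let $\mu$ be a distribution with a density on $\mathbb R^d$.

- The training points are i.i.d., with $X\sim\mu$ and $\Pr[Y=c\mid X=x]=\eta_c(x)$.
- The $n\ge N$ validation points are i.i.d. and independent of the training set. Their features have law $\mu$ and their label probabilities are $q_c(x)$.
- The functions $\eta$ and $q$ are continuous at $\mu$-almost every point.

We keep $\mu,\eta,q$ fixed and let $N\to\infty$ with
$$K=o(N),\qquad K/\ln^2N\to\kappa\in[0,\infty].$$
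"With high probability" means with probability tending to one. Define
$$\psi(x,y):=q_y(x)-\sum_cq_c(x)\eta_c(x),\qquad\sigma^2:=\mathbb E\,\psi(X,Y)^2.$$
Thus $\psi(x,y)$ measures how much better the label $y$ agrees with the validation distribution at $x$ than a typical training label does. It has mean zero, and $\sigma^2=\mathbb E\operatorname{Var}(q_Y(X)\mid X)\le1/4$. We also write $\psi$ for the vector $(\psi(z_i))_i$.

The following auxiliary estimate describes the part of the value that no convention touches. It rests on the analysis of Voronoi cells by Devroye et al. (2017).

**Lemma 3.** *(i) If $\ln K=o(L)$, then $\mathbb E\|N\phi^\circ-L\psi\|_1=o(L)$. (ii) If $K/L\to\infty$, then $\|N\phi^\circ\|_\infty\le c_dL$ with high probability, where $c_d$ depends only on $d$.*

### 4.1 When Every Ranking Is Possible

**Theorem 4.** *Let $\kappa^*:=\pi\sigma^2/2$.*

*(a) If $\kappa>\kappa^*$, there is an $\varepsilon>0$ such that the following holds with high probability. For every $g\in\mathbb R^N$ with $\|g\|_\infty\le\varepsilon L$, some logistic convention makes $N\phi(w)-g$ a constant vector. In particular, all $N!$ strict rankings occur.*

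*(b) If $\kappa<\kappa^*$, then with high probability every convention satisfies*
$$\langle\psi-\bar\psi,\,N\phi(w)\rangle\ge\sigma\big(\sigma-\sqrt{2\kappa/\pi}-o(1)\big)L>0.$$
*In particular, no convention ranks the points in the order opposite to $\psi$.*

Part (a) controls every point, and the prescribed values may have the same order $L/N$ as the natural ones. Since $\kappa^*\le\pi/8<0.4$, it applies to every distribution in the model once $K\ge0.4\ln^2N$. This includes all choices $K=N^\alpha$ with $0<\alpha<1$.

### 4.2 Mislabeled Data Detection

We now specialize to the task in the experiments of Wang and Jia (2023). Each $x$ has a true label, validation labels are correct, and each training label is wrong with probability $p\in(0,1/2)$ regardless of $x$. Then
$$\psi_i=p-\mathbf 1[z_i\text{ is mislabeled}],\qquad\sigma^2=p(1-p).$$
The *Ranking rule* flags the lowest-valued points, as many as there are mislabeled ones, with ties broken arbitrarily. Its F1-score is the fraction of mislabeled points that it flags.

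**Theorem 5.** *In this setting,*
$$\min_w\ \mathrm{F1}(w)\ \longrightarrow\ \max\Big\{0,\ 1-\frac{4\kappa}{\pi p}\Big\}\qquad\text{in probability.}$$

These limits are taken in $\ln N$, so we do not claim that they are accurate at ordinary sample sizes. The effect is nevertheless visible at $K=5$. Let $A$ be a tenth of a large training set, and take $w(S)=\mathbf 1[S\cap A\ne\emptyset]$. By (2), this raises $N\phi_i$ on $A$, relative to the other points, by about $1+0.9+0.9^2+0.9^3\approx3.4$. The leading-order gap between clean and mislabeled points is $\ln N$, which is $7.6$ at $N=2000$.

One may wish to restrict conventions to an interval $[w_0,w_1]$ with $w_0<w_1$. Every such convention is the accuracy of a learner that mixes two fixed classifiers of accuracies $w_0$ and $w_1$. By Lemma 1, the restriction multiplies $\mathcal R$ by $w_1-w_0$. Theorems 4 and 5 then hold, with the same proofs, with $(w_1-w_0)^2\kappa$ in place of $\kappa$ and with logistic conventions rescaled to the interval.

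## 5 Extension: Conventions Fixed in Advance

The conventions in Theorem 4 are chosen after seeing the whole training set. We now consider conventions for which $w(S)$ uses no training data outside $S$. The next theorem holds for arbitrary sequences of datasets and for any distance.

**Theorem 6.** *Let $K=o(N)$ and $K/\ln^2N\to\infty$.*

*(a) Suppose the training set has two classes of equal size, and class 1 makes up a fixed fraction $\nu>1/2$ of the validation set. Let $w(S)$ be the accuracy of predicting the majority label of $S$, with ties decided by a fair coin. Let $u_i=1$ on class 1 and $u_i=-1$ on class 2. Then*
$$\Big\|\frac{N\phi(w)}{(2\nu-1)\rho}-u\Big\|_1\to0.$$

*(b) Let $g$ be any function from data points to $[0,1]$, and write $g_i=g(z_i)$. Put $\lambda=K^{1/4}L^{1/2}$ and draw $\theta$ uniformly from $[0,1]$, independently of the data. For $K/2\le|S|<K$, let $w(S)$ be the fractional part of $\theta+\lambda g(S)/|S|$. For smaller $S$, let $w(S)=0$. Then, in probability over $\theta$,*
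$$\Big\|\frac{N\phi(w)}{\lambda\ln2}-(g-\bar g)\Big\|_1\to0.$$

Part (a) involves no adversary. Under majority voting, the value of a point reflects, to leading order, only the class it is labeled with. In part (b), the score $g$ could be the identity of the seller or any other attribute.

The phenomenon also extends beyond KNN. Suppose a utility function satisfies $|v(S\cup\{i\})-v(S\cup\{j\})|\le\beta/(|S|+1)$ whenever $|S|+1\ge K$ and $i,j\notin S$, for a constant $\beta$. The difference $\phi_i-\phi_j$ is the average over the $N-1$ possible sizes of $S$ of the mean of these differences (Jia et al., 2019). Hence $N|\phi_i^\circ-\phi^\circ_j|\le2\beta L$. Theorem 2 then gives every ranking when $K=o(N)$ and $K/\ln^2N\to\infty$.

## 6 Conclusion

In this note, we measured how much of KNN-SV is decided by subsets too small for the classifier. They can contribute $\sqrt{2K/\pi}/N$, against $\sigma\ln N/N$ from all other subsets, and the ranking becomes arbitrary when the first quantity exceeds the second. The two published conventions nearly agree because both are linear in the labels. When $K$ is of order $\ln^2N$ or larger, the convention is a substantive part of the valuation method and should be justified as such.

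## A Proofs

### A.1 Proof for Lemma 1

Let $|S|=s$ with $1\le s<K$. The coefficient of $v(S)$ in $\phi_i$ is $1/\big(s\binom Ns\big)$ if $i\in S$, and $-1/\big((N-s)\binom Ns\big)$ otherwise. In both cases it equals
$$\binom Ns^{-1}\frac{N}{s(N-s)}\Big(\mathbf 1[i\in S]-\frac sN\Big).$$
These coefficients sum to zero over $i$, so $f(w)$ is centered. Multiplying by $u_iw(S)$ and summing over $i$ and $S$ gives (2). For centered $u$, sampling without replacement gives
$$\mathbb E\,u(S_s)=0,\qquad\mathbb E\big[g(S_s)u(S_s)\big]=\frac{s(N-s)}{N-1}\langle u,g-\bar g\rangle.\tag{5}$$
Substituting in (2) proves (3). ∎

Taking $g=u$ in (5) shows that $\mathbb E\,u(S_s)^2\le s\|u\|_2^2$, which we use below.

### A.2 Proof for Theorem 2

**Step 1: the support function.** The set $\mathcal R$ is a compact convex set of centered vectors. The right side of (2) is maximized by $w(S)=\mathbf 1[u(S)>0]$. Since $\mathbb E\,u(S_s)=0$, the maximum is
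$$h(u):=\max_{f\in\mathcal R}\langle u,f\rangle=\frac12\sum_{s=1}^{K-1}\Big(\frac1s+\frac1{N-s}\Big)\mathbb E|u(S_s)|.\tag{6}$$
By the separating hyperplane theorem, a centered $f$ lies in $\mathcal R$ if and only if $\langle u,f\rangle\le h(u)$ for all centered $u$. The function $h$ is convex and invariant under permutations of the coordinates.

**Step 2: a Gaussian approximation.** We claim that every centered $u$ satisfies
$$\big|h(u)-\rho\|u\|_2\big|\le\frac K{\sqrt N}\|u\|_2+\Lambda\|u\|_\infty.\tag{7}$$

Let $U_s$ be the sum of $s$ entries of $u$ drawn with replacement. Goldstein (2010) shows that a sum of i.i.d. copies of a centered variable $V$ is within Wasserstein-1 distance $\mathbb E|V|^3/\mathbb EV^2$ of the centered normal law with the same variance. Hence
$$\big|\mathbb E|U_s|-\sqrt{2s/\pi}\,\|u\|_2\big|\le\|u\|_\infty.$$

To compare $U_s$ with $u(S_s)$, list the distinct sampled indices in order of first appearance, followed by the other indices in random order. This gives a uniform permutation $\tau$. It is independent of the multiplicities $(k_1,\dots,k_s)$ with which $\tau_1,\dots,\tau_s$ were sampled. With $S_s=\{\tau_1,\dots,\tau_s\}$,
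$$U_s-u(S_s)=\sum_{j\le s}(k_j-1)u_{\tau_j}.$$
The coefficients sum to zero. The sum of their squares is $\sum_jk_j(k_j-1)$, which has mean $s(s-1)/N$. Since $\mathbb E\,u_{\tau_j}u_{\tau_l}=-\|u\|_2^2/(N-1)$ for $j\ne l$, we obtain
$$\mathbb E\big(U_s-u(S_s)\big)^2=\frac{s(s-1)}{N-1}\|u\|_2^2\le\frac{s^2}N\|u\|_2^2.$$

Therefore the terms of (6) with weight $1/s$ sum to $(2\pi)^{-1/2}\|u\|_2\sum_{s<K}s^{-1/2}$, up to an error of at most
$$\tfrac12H_{K-1}\|u\|_\infty+\frac{K}{2\sqrt N}\|u\|_2.$$
Since $2\sqrt K-2\le\sum_{s<K}s^{-1/2}\le2\sqrt K$, this main term is within $0.8\|u\|_\infty$ of $\rho\|u\|_2$. The terms with weight $1/(N-s)$ are nonnegative and sum to at most
$$\frac1N\sum_{s<K}\sqrt s\,\|u\|_2\le\frac{2K^{3/2}}{3N}\|u\|_2\le\frac K{2\sqrt N}\|u\|_2.$$
Finally, $\frac12H_{K-1}+0.8\le\Lambda$ for $K\ge2$. This proves (7).

**Step 3: the outer bounds.** If $f\in\mathcal R$, then
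$$\|f\|_2^2\le h(f)\le(\rho+K/\sqrt N)\|f\|_2+\Lambda\|f\|_\infty.$$
Hence $\|f\|_2\le\rho+K/\sqrt N+\sqrt{\Lambda\|f\|_\infty}\le\rho+e(f)$. Also, (6) gives $h(f)\le\sum_{s<K}s^{-1/2}\|f\|_2$, so $\|f\|_2\le2\sqrt K$.

**Step 4: the inner bound.** Suppose $\|f\|_2\le\rho-e(f)$, and put $M=\|f\|_\infty+2\Lambda$. Then $25\Lambda M\le\rho^2\le K$, so $M\le N/2$. We can therefore choose a positive integer $k$ with
$$\alpha:=\frac kN\in\Big[\frac\Lambda{2M},\frac\Lambda M\Big].$$
Note that $\alpha\le1/2$.

Let $u$ be centered. The bound (7) is weak when $u$ has a few large entries, so we flatten them. Let $A$ and $B$ be disjoint sets indexing the $k$ largest and the $k$ smallest entries of $u$, with means $u_A$ and $u_B$. Form $u'$ by replacing the entries on $A$ by $u_A$ and those on $B$ by $u_B$. Since $u'$ is an average of permutations of $u$, we have $h(u')\le h(u)$.

Put $\Delta=u_A-u_B$. The vector $u'$ is centered with entries in $[u_B,u_A]$, and $\|u'\|_2^2\ge\alpha(u_A^2+u_B^2)\ge\alpha\Delta^2/2$. Thus
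$$\|u'\|_\infty\le\Delta\le\sqrt{2/\alpha}\,\|u'\|_2.$$
Let $c$ be a median of $u$. The triangle inequality gives $\sum_{i\in A}|u_i-u_A|\le2k(u_A-c)$ and $\sum_{i\in B}|u_i-u_B|\le2k(c-u_B)$. Hence
$$\|u-u'\|_1\le2\alpha\Delta\le\sqrt{8\alpha}\,\|u'\|_2.$$
Using these bounds, the range of $\alpha$, and (7) for $u'$, we get
$$\langle u,f\rangle\le\|u'\|_2\|f\|_2+\|u-u'\|_1M\le\|u'\|_2\big(\|f\|_2+\sqrt{8\Lambda M}\big),$$
$$h(u)\ge h(u')\ge\|u'\|_2\big(\rho-K/\sqrt N-2\sqrt{\Lambda M}\big).$$
Since $\sqrt8+2<5$, it follows that $\langle u,f\rangle\le h(u)$. So $f\in\mathcal R$.

**Step 5: the logistic form.** This is the usual maximum-entropy duality. If the inequality is strict, then all centered vectors near $f$ lie in $\mathcal R$. Hence $h(u)-\langle u,f\rangle\ge c'\|u\|_2$ for some $c'>0$ and all centered $u$. The smooth function
$$\Phi(u)=\sum_{s<K}\frac N{s(N-s)}\,\mathbb E\ln\big(1+e^{u(S_s)}\big)$$
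satisfies $\Phi\ge h$. Thus $\Phi(u)-\langle u,f\rangle$ attains its minimum over centered vectors at some $u^*$. By (2), the first-order condition at $u^*$ says that $w(S)=1/(1+e^{-u^*(S)})$ has shift $f$. ∎

### A.3 Proof for Lemma 3

By (4), it suffices to prove both parts for $\phi^{\rm orig}$. Let $B(x,\delta)$ denote a closed ball. For a fixed $x$, define
$$z(t)=\mu\big(B(t,\|t-x\|)\big),\qquad G(\zeta)=\mu\{t:z(t)\le\zeta\},\qquad\xi(t)=\max(K,Nz(t)).$$
We use three published facts.

- **(F1)** For all $x$ and $\zeta$, $G(\zeta)\le\gamma_d\zeta$, where $\gamma_d\ge1$ depends only on $d$ (Györfi et al., 2002, Lemma 6.2).
- **(F2)** For $\mu$-almost every $x$, $G(\zeta)/\zeta\to1$ as $\zeta\downarrow0$ (Devroye et al., 2017, Equation (2)).
- **(F3)** For $\mu$-almost every $x$ and every $\delta>0$, $\inf_{\|t-x\|>\delta}z(t)>0$ (Devroye et al., 2017, Equation (3)).

By Fubini's theorem and (F1),
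$$N\int\xi^{-1}d\mu=1+\int_{K/N}^1\frac{G(\zeta)}{\zeta^2}\,d\zeta\le1+\gamma_dL,\qquad N\int\xi^{-3/2}d\mu\le\frac{3\gamma_d}{\sqrt K}.\tag{8}$$
If $\ln K=o(L)$, then (F2) shows that the first integral is $(1+o(1))L$ for almost every $x$.

Condition on $z_1=(x,y)$. The rank of $x$ as seen from $t$ is $r\sim1+\mathrm{Bin}(N-1,z)$, where $z=z(t)$. Put $m=\max(K,r)$. We have $\mathbb E\,r^{-2}\le2\,\mathbb E\frac1{r(r+1)}\le2(Nz)^{-2}$ and $\mathbb E(m-\xi)^2\le\mathbb E(r-Nz)^2\le Nz+1\le2\xi$. With the Cauchy–Schwarz inequality, this gives
$$\mathbb E\,m^{-2}\le2\xi^{-2},\qquad\mathbb E\big|m^{-1}-\xi^{-1}\big|\le2\xi^{-3/2}.\tag{9}$$

**Part (i).** All expectations are conditional on $z_1=(x,y)$. Let $\phi_1(t,c)$ be the value (1) for the validation point $(t,c)$, and put $F(t)=\sum_cq_c(t)\phi_1(t,c)$. Given the training set, $\phi_1^{\rm orig}$ is an average of $n\ge N$ i.i.d. terms with mean $\int F\,d\mu$. By (1), (8) and (9),
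$$\mathbb E\Big(N\phi_1^{\rm orig}-N\int F\,d\mu\Big)^2\le\frac{N^2}n\int2\xi^{-2}d\mu=O(1).\tag{10}$$

Take $x$ in the support of $\mu$ such that (F2) and (F3) hold and $\eta,q$ are continuous at $x$. Fix $\omega>0$. Choose $\delta>0$ so that $\sum_c|\eta_c-\eta_c(x)|\le\omega$ and $\sum_c|q_c-q_c(x)|\le\omega$ on $B(x,3\delta)$. Implied constants below may depend on $x$ and $\delta$.

Let $\|t-x\|\le\delta$, and let $x_{(\ell)}$ be the training point of rank $\ell$ from $t$. Since $\sum_{\ell=m+1}^N\frac1{\ell(\ell-1)}=\frac1m-\frac1N$, formula (1) becomes
$$\phi_1(t,c)=\frac{\mathbf 1[y=c]-\eta_c(x)}m+\frac{\eta_c(x)}N-\sum_{\ell>m}\frac{a_{(\ell)}-\eta_c(x_{(\ell)})}{\ell(\ell-1)}-\sum_{\ell>m}\frac{\eta_c(x_{(\ell)})-\eta_c(x)}{\ell(\ell-1)}.$$
Neither sum involves $z_1$. Given the features, the first sum has independent centered terms and variance at most $m^{-3}$.

For the second sum, let $J$ be the number of training points in $B(x,\delta)$, including $x$. The $J$ points nearest to $t$ lie in $B(t,2\delta)\subseteq B(x,3\delta)$. So this sum is at most $\omega/m+1/J$ in absolute value, and $\mathbb E[1/J]\le1/(N\mu(B(x,\delta)))$.

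Next, $\sum_cq_c(t)(\mathbf 1[y=c]-\eta_c(x))$ is within $\omega$ of $\psi(x,y)$, and $|\psi|\le1$. Combining these estimates with (9),
$$\mathbb E\big|F(t)-\psi(x,y)/\xi(t)\big|\le3\omega\,\xi(t)^{-1}+4\,\xi(t)^{-3/2}+O(1/N).$$
For $\|t-x\|>\delta$, the left side is $O(1/N)$ by (F3), (1) and (9). Multiply by $N$, integrate over $t$, and use (8) and (10). This yields
$$\limsup_{N\to\infty}L^{-1}\,\mathbb E\big|N\phi_1^{\rm orig}-L\psi(x,y)\big|\le3\gamma_d\,\omega.$$
Since $\omega$ is arbitrary, the limit is zero for almost every $(x,y)$. By (1), (8) and (9), the quantity under the limit is bounded uniformly in $x,y,N$. Dominated convergence and exchangeability of the training points prove (i).

**Part (ii).** Let $m_{ij}$ and $\xi_{ij}$ be the quantities above for training point $i$ and validation point $j$. By (1),
$$N|\phi_i^{\rm orig}|\le4W_i+\frac Nn\sum_j\mathbf 1[m_{ij}<\xi_{ij}/4],\qquad W_i:=\frac Nn\sum_j\xi_{ij}^{-1}.$$
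The event $m<\xi/4$ requires $Nz>4K$ and $r<Nz/4$. By the Chernoff bound, its probability is at most $e^{-Nz/16}\le e^{-K/4}$. The indicator terms, summed over all $i$, therefore have mean at most $N^2e^{-K/4}\to0$.

Given $x_i$, the variable $W_i$ is a sum of independent terms in $[0,1]$, with mean at most $1+\gamma_dL$ by (8). The Chernoff bound gives $\Pr[W_i\ge6(1+\gamma_dL)]\le2^{-6L}\le N^{-4}$. A union bound over $i$ proves (ii). ∎

When $0<\kappa<\infty$, both parts apply. Since $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, with high probability
$$\|N\phi^\circ-L\psi\|_2=o(L),\qquad\|N\phi^\circ-L\psi\|_\infty=O(L).\tag{11}$$

### A.4 Proof for Theorem 4

By the law of large numbers, $\|\psi-\bar\psi\|_2\to\sigma$ in probability. If $\kappa<\infty$, then $\rho=(\sqrt{2\kappa/\pi}+o(1))L$, $\Lambda=O(\ln L)$ and $K/\sqrt N\to0$.

**Part (a).** Let $f$ be the vector $g-N\phi^\circ$ minus its mean. A convention with shift $f$ makes $N\phi(w)-g$ constant. By Lemma 3(ii), $\|f\|_\infty=O(L)$ with high probability, uniformly over the allowed $g$.

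If $\kappa<\infty$, choose $0<\varepsilon<\sqrt{2\kappa/\pi}-\sigma$. Then $e(f)=o(L)$, and (11) gives $\|f\|_2\le(\sigma+\varepsilon+o(1))L$. If $\kappa=\infty$, take $\varepsilon=1$. Then $\|f\|_2+e(f)=O(L)+K/\sqrt N=o(\rho)$. In both cases $\|f\|_2<\rho-e(f)$ with high probability, for all allowed $g$ at once, and Theorem 2 applies.

**Part (b).** Put $u=\psi-\bar\psi$, so $\|u\|_\infty\le2$. Lemma 3(i) gives $\langle u,N\phi^\circ\rangle=(\sigma^2+o(1))L$ with high probability. By (7), every convention satisfies
$$\langle u,f(w)\rangle\ge-h(-u)\ge-\big(\sigma\sqrt{2\kappa/\pi}+o(1)\big)L.$$
Adding the two proves the inequality. Values ordered oppositely to $\psi$ have nonpositive covariance with $\psi$ by Chebyshev's sum inequality, so they cannot occur. ∎

### A.5 Proof for Theorem 5

With high probability, $(p+o(1))N$ points are mislabeled. If $\kappa=\infty$, Theorem 4(a) lets us rank all of them highest, and the F1-score is zero because $p<1/2$. Now let $\kappa<\infty$.

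**Lower bound.** Fix any convention. Let $A$ be the set of mislabeled points that are not flagged, and let $B$ be the set of clean points that are flagged. These sets have the same size, say $\alpha N$. The vector $u=\mathbf 1_A-\mathbf 1_B$ is centered, with $\|u\|_\infty\le1$, $\|u\|_2=\sqrt{2\alpha}$ and $\langle u,\psi\rangle=-\alpha$.

Every point of $A$ is valued at least as highly as every point of $B$. Hence Lemma 3(i) and (7) give, with high probability,
$$0\le\langle u,N\phi(w)\rangle\le-\alpha L+\|N\phi^\circ-L\psi\|_1+h(u)\le\Big(-\alpha+\sqrt{4\kappa\alpha/\pi}+o(1)\Big)L.$$
The error term does not depend on $w$. So $\alpha\le4\kappa/\pi+o(1)$, and $\mathrm{F1}(w)\ge1-4\kappa/(\pi p)-o(1)$ for all $w$ simultaneously. This also settles the case $\kappa=0$.

**Upper bound.** Let $\kappa>0$ and fix $0<\alpha<\min(p,4\kappa/\pi)$. Choose $\varepsilon\in(0,1/2)$ with $(\frac12+\varepsilon)\sqrt{2\alpha}<\sqrt{2\kappa/\pi}$. Take a set $A$ of mislabeled points and a set $B$ of clean points, each of size $\lfloor\alpha N\rfloor$. Define
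$$g=L\psi+\big(\tfrac12+\varepsilon\big)L\,(\mathbf 1_A-\mathbf 1_B),$$
and let $f$ be the vector $g-N\phi^\circ$ minus its mean. By (11), $e(f)=o(L)$ and $\|f\|_2\le\big((\frac12+\varepsilon)\sqrt{2\alpha}+o(1)\big)L$. Theorem 2 therefore gives a convention for which $N\phi(w)-g$ is constant.

The entries of $g/L$ take four values,
$$p-1\ <\ p-\tfrac12-\varepsilon\ <\ p-\tfrac12+\varepsilon\ <\ p.$$
They are taken, respectively, on the mislabeled points outside $A$, on $B$, on $A$, and on the clean points outside $B$. The Ranking rule flags exactly the first two groups, so $\mathrm{F1}(w)=1-\alpha/p+o(1)$. Letting $\alpha\uparrow\min(p,4\kappa/\pi)$ completes the proof. ∎

### A.6 Proof for Theorem 6

**Part (a).** Here $w(S)=\frac12+(\nu-\frac12)\operatorname{sign}u(S)$. By symmetry, $f(w)$ is constant on each class. It is centered, so it is a multiple of $u$. Since $\|u\|_2=1$, equations (2) and (6) give $f(w)=(2\nu-1)h(u)\,u$. By (7), $h(u)=(1+o(1))\rho$. By (4), $\|N\phi^\circ\|_1=o(\rho)$. The claim follows.

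**Part (b).** Our choice of $\lambda$ gives $L=o(\lambda)$ and $\lambda=o(\sqrt K)$. Put $t=\theta+\lambda\bar g$, and let $\delta$ be the distance from $t$ to the nearest integer. Then $\delta$ is uniform on $[0,1/2]$.

For $K/2\le|S|<K$, define $Z(S)=\lambda(g(S)/|S|-\bar g)$ and $J(S)=\lfloor t+Z(S)\rfloor-\lfloor t\rfloor$. Set both to zero on smaller sets. On the larger sets,
$$w(S)=(t-\lfloor t\rfloor)+Z(S)-J(S).$$
Since $\sum_{K/2\le s<K}1/s\to\ln2$, Lemma 1 gives
$$f(w)=\lambda(\ln2+o(1))(g-\bar g)-f(J).$$

It remains to bound $f(J)$. If $|J|=j\ge1$, then $|Z|\ge j-1+\delta\ge j\delta$. As $J$ is an integer, $J^2\le J^4\le Z^4/\delta^4$.

Sampling without replacement does not increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4). The fourth moment of a sum of $s$ i.i.d. centered variables bounded by 1 is at most $3s^2$. Hence $\mathbb E\,Z(S_s)^4\le3\lambda^4/s^2$. By (2) and the Cauchy–Schwarz inequality, every centered $u$ with $\|u\|_2=1$ satisfies
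$$\langle u,f(J)\rangle\le\sum_{K/2\le s<K}\frac2s\cdot\frac{\sqrt3\,\lambda^2}{\delta^2s}\cdot\sqrt s=O\Big(\frac{\lambda^2}{\delta^2\sqrt K}\Big).$$
Thus $\|f(J)\|_1/\lambda\le\|f(J)\|_2/\lambda\to0$ in probability over $\theta$. Finally, $\|N\phi^\circ\|_1=o(\lambda)$ by (4), which completes the proof. ∎
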